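# The Compound Prior: For Whole-Space PDEs with Barron Data, Random Neural Networks Avoid the Curse of Dimensionality Whenever Trained Two-Layer Networks Do

Claude

*Autonomous unpublished manuscript*

## Abstract

A random neural network draws its hidden weights from a prior and trains only its output layer. For a partial differential equation (PDE), choosing the prior appears to require knowledge of the solution. We show that a prior for the data is enough. Suppose that the coefficients and the source lie in the reproducing kernel Hilbert space of a frequency distribution $\mu$. The *compound prior* draws each hidden weight as the sum of a random number of samples from $\mu$.

For every stable and local solution operator on $\mathbb R^d$, linear or not, that commutes with translations and with adding unused variables, we prove that four properties are equivalent. Trained two-layer networks (cosine networks, or others under a polynomial size bound) avoid the curse of dimensionality; some random feature model avoids it; the solution is uniformly analytic in the data; cosine networks drawn from the compound prior avoid it. Rates are understood uniformly over bounded sets of Barron data and over test distributions.

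For $-\Delta u+(1+W)u=f$, with $W\ge0$ of norm at most $K$ and $K>1$, the compound prior gives mean squared error $m^{-\theta}$ at width $m$, up to logarithms, where $\theta=\frac4\pi\arctan K^{-1/2}$. The constant is independent of $d$. In the worst case over dimensions, data and test distributions, no random feature model and no trained cosine network has a better exponent. One pass of stochastic gradient descent attains the rate.

## 1 Introduction

Physics-Informed Neural Networks (PINNs) [19] solve a PDE by minimizing its residual over a class of networks. Their appeal in high dimension goes back to Barron [2], who showed that two-layer networks approximate functions with an integrable Fourier transform, suitably weighted, at a rate independent of the dimension. Reaching that rate means finding the right hidden weights, which is a non-convex problem.

Random neural networks sample the hidden weights instead, so that training for a linear PDE becomes a least squares problem. The difficulty moves to the choice of the prior. Xu, Li and Huang [22] gave explicit priors, together with approximation, optimization and generalization bounds for $-\Delta u+Vu=f$. Their rate for Barron solutions of a fixed order deteriorates with the dimension. Their dimension-free exponent requires Sobolev smoothness that grows with the dimension. Some loss of this kind is forced, because no space chosen in advance approximates all Barron functions efficiently [2, Theorem 6]. The prior suggested by Barron's proof is the modulus of the Fourier transform of the solution, which is unknown.

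A PDE, however, comes with data. We ask whether a prior that represents the coefficients and the source can be turned into a prior for the solution, and how much is then lost compared with training the hidden layer. For equations on the whole space, one fixed rule does this. It does not depend on the equation, and it gives a polynomial rate whenever training does.

### 1.1 Contributions

- We prove that the compound prior is universal (Theorem 1). Consider any solution operator on $\mathbb R^d$ satisfying Condition 1 below. If trained two-layer networks or any random feature model approximate it at a polynomial rate, uniformly over bounded sets of Barron data and over test distributions, then so does the compound prior. This happens exactly when the operator is uniformly analytic. The trained networks may be cosine networks with arbitrary weights, or any networks of polynomial size.
- For the operator studied in [22], posed on $\mathbb R^d$ with $V\ge1$, we determine the worst-case exponent and show that the compound prior attains it (Theorem 2). The potential need not be small.
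- For the same equation we bound the total error of a PINN trained by one pass of stochastic gradient descent (Theorem 3). The algorithm uses samples from $\mu$, a bound on the potential, and point values of $V$ and $f$.

### 1.2 Related Works

**Random Neural Networks in Machine Learning.** Random features approximate the reproducing kernel Hilbert space (RKHS) of their prior at the Monte Carlo rate [18, 1]. They can fail on a single neuron that is chosen after the prior [24]. This does not conflict with our results, in which the prior is adapted to the data. As a sampling scheme the compound prior is not new. Its kernel is a power series in the kernel of $\mu$, and such kernels are sampled in this way in [13, 8]. Polynomial approximation was used to bound RKHS norms in [21].

**Random Neural Networks in Scientific Computing.** Gonon [10] proved dimension-free bounds for non-degenerate Black–Scholes type equations. Ming and Yu [16] proved spectral convergence, with rates that depend on $d$. Recent methods adapt the features to the equation [15, 23]. The dimension-robust guarantees in [15] assume low-order structure of the solution and stability of the fit. Sums of data frequencies appear in the stochastic cascades of Le Jan and Sznitman [14] and in the stamping sets of Gross and Iwen [11]. The latter are deterministic frequency sets for a periodic spectral method, and are the closest predecessor of our construction.

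**Barron Regularity of PDEs.** For general elliptic equations with Barron coefficients, [4, 5] bound the width of a trained network quasi-polynomially. For the static Schrödinger equation on $\mathbb R^d$, [6] proves the Monte Carlo rate with a constant that depends on $V$ and $d$. In [7] the constant is dimension-free when the variable part of the coefficients is smaller than the constant part. These results concern the existence of a network for particular equations, and they do not supply a prior. We know of no earlier theorem that transfers rates from trained to random networks for general solution operators.

**Origins of the Techniques.** The role of analyticity echoes the theorem that only analytic functions operate on Fourier algebras [12], the failure of norm-controlled inversion in the Wiener algebra [17], and the use of holomorphy for parametric PDEs [9]. Passing from a low-rank matrix to a univariate polynomial through the trace norm is an idea of Razborov [20]. The gradient descent inequality in Appendix C is that of [3].

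### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R^d$. A *prior* is a symmetric probability measure on $\mathbb R^d$. Its convolution powers are $\mu^{*j}$, with $\mu^{*0}$ the point mass at $0$. The positive constants $C_K,c_K$ depend only on $K$ and may change from line to line.

## 2 Preliminaries

A random neural network with prior $\nu$ is
$$u_m(x)=\sum_{i=1}^m a_i\cos(\omega_i\cdot x+b_i),\qquad \omega_i\sim\nu,\quad b_i\sim \mathrm{Unif}[0,2\pi],\tag{1}$$
with independent hidden weights. Remark 3 treats the activation of [22].

Let $F:\mathbb R^d\to\mathbb R^r$ have the form $F(x)=\int e^{i\omega\cdot x}\,d\hat F(\omega)$ for a finite $\mathbb C^r$-valued measure $\hat F$. Its Barron norm and its RKHS norm for a prior $\mu$ are
$$\|F\|_{\mathcal B}=|\hat F|(\mathbb R^d),\qquad \|F\|_\mu=\|d\hat F/d\mu\|_{L^2(\mu)},$$
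where $\|F\|_\mu=\infty$ if the density does not exist. Both norms are translation invariant, and $\|F\|_\infty\le\|F\|_{\mathcal B}\le\|F\|_\mu$. The last inequality is an equality for $\mu=|\hat F|/\|F\|_{\mathcal B}$. Thus every Barron function has a finite RKHS norm for some prior.

The **compound prior** of $\mu$ is
$$\Pi=\sum_{j\ge0}p_j\,\mu^{*j},\qquad p_j=\frac4{(j+1)(j+2)(j+3)}.\tag{2}$$
To sample it, draw $J$ with $\mathbb P(J=j)=p_j$ and add $J$ independent samples from $\mu$. Since $\mathbb EJ=1$, this takes one sample from $\mu$ on average.

**Lemma 1.** *Let $\nu,\nu',\nu_n$ be priors.*

*(i) If $g(x)=\mathbb E[Ge^{i\omega\cdot x}]$, where $\omega\sim\nu$ and $G$ is a random variable or vector, then $\|g\|_\nu^2\le\mathbb E|G|^2$. In particular, for scalar functions,*
$$\|gh\|_{\nu*\nu'}\le\|g\|_\nu\|h\|_{\nu'},\qquad \Big\|\sum_j g_j\Big\|_\Pi^2\le\sum_jp_j^{-1}\|g_j\|_{\mu^{*j}}^2 .$$

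*(ii) If scalar functions $g_n$ converge pointwise to $g$ and $\nu_n\to\nu$ weakly, then $\|g\|_\nu\le\sup_n\|g_n\|_{\nu_n}$. Minkowski's inequality holds for $\|\cdot\|_\nu$ and pointwise integrals.*

*(iii) Let $g$ be real with density $G=d\hat g/d\nu$, and put $A_i=2\,\mathrm{Re}(G(\omega_i)e^{-ib_i})$. Then $\mathbb E[A_i\cos(\omega_i\cdot x+b_i)]=g(x)$ and $\mathbb EA_i^2=2\|g\|_\nu^2$. Hence (1) with $a_i=A_i/m$ satisfies $\mathbb E|u_m(x)-g(x)|^2\le2\|g\|_\nu^2/m$ for every $x$.*

*Proof.* In (i) the density is $\mathbb E[G\mid\omega]$. For the product, multiply independent representations. For the sum, use $G=G_J/p_J$, where $G_j$ represents $g_j$. By the Riesz representation theorem, $\|g\|_\nu\le B$ holds if and only if
$$\Big|\sum_l c_lg(x_l)\Big|\le B\,\Big\|\sum_l c_le^{i\omega\cdot x_l}\Big\|_{L^2(\nu)}$$
for all finite sums. This gives (ii). Part (iii) follows by integrating over $b_i$. ∎

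We consider bounded continuous solutions, in the mild sense. Let $X_t$ be the Brownian motion generated by $\Delta$ and started at $0$. If $V$ and $g$ are bounded and continuous and $V\ge\lambda>0$, the Feynman–Kac formula gives the unique solution of $-\Delta v+Vv=g$:
$$v(x)=\int_0^\infty\mathbb E\Big[e^{-\int_0^tV(x+X_s)ds}g(x+X_t)\Big]dt,\qquad |v|\le(\lambda-\Delta)^{-1}|g|\le\frac{\|g\|_\infty}{\lambda}.\tag{3}$$

We now describe a general PDE by its solution operator. Collect its coefficients and sources in a function $F:\mathbb R^d\to\mathbb R^r$. Fix an open convex set $O\subset\mathbb R^r$ of allowed values, with $0\in O$. For $K>0$ and a compact convex set $Q$ with $0\in Q\subset O$, let
$$\mathcal D_d(K,Q)=\{F:\mathbb R^d\to Q\ :\ \|F\|_{\mathcal B}\le K\}.$$
A *solution operator* assigns a bounded continuous function $\mathcal SF:\mathbb R^d\to\mathbb R$ to each $F$ in each of these sets.

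**Condition 1.**

- **(S1) Invariance.** $\mathcal S[F(\cdot+x)]=(\mathcal SF)(\cdot+x)$. If $\tilde F(x,z)=F(x)$, then $\mathcal S\tilde F(x,z)=\mathcal SF(x)$.
- **(S2) Stability.** $\|\mathcal SF-\mathcal SF'\|_\infty\le C_0\|F-F'\|_{\mathcal B}$ on $\mathcal D_d(K,Q)$, with $C_0$ depending only on $(K,Q)$.
- **(S3) Locality.** If $F_n\to F$ locally uniformly within $\mathcal D_d(K,Q)$, then $\mathcal SF_n(0)\to\mathcal SF(0)$.

Variable coefficients are allowed, since they are part of $F$ and are translated with it. Section 4.2 verifies the condition for a family of nonlinear equations.

## 3 Main Results

### 3.1 Approximation Results

Let $g=\sum_{i\le m}a_i\sigma(\omega_i\cdot x+b_i)$ be a two-layer network and $\rho$ a probability measure. Let $I_i$ be the smallest interval containing the values of $\omega_i\cdot x+b_i$ on $\operatorname{supp}\rho$. The *size* of $g$ is
$$\sum_i|a_i|\big(\sup\nolimits_{I_i}|\sigma|+\operatorname{Var}_{I_i}\sigma\big),$$
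where $\operatorname{Var}$ is the total variation. For tanh, the sigmoid or a B-spline, the size is at most a constant times $\sum|a_i|$, whatever the hidden weights are.

**Theorem 1.** *Let $\mathcal S$ satisfy Condition 1. The four statements below are equivalent. Each is to be read as follows: for every $(K,Q)$ there are $C,\gamma,\delta>0$ and $\beta\ge0$ such that it holds for all $d,m\ge1$ and all $F\in\mathcal D_d(K,Q)$, with*
$$u=\mathcal SF,\qquad\varepsilon=Cd^\beta m^{-\gamma}.$$

**(a) Training succeeds.** *Let $\rho$ be any probability measure such that $|\omega\cdot(x-x')|\le2\pi$ for $\omega\in\operatorname{supp}\hat F$ and $x,x'\in\operatorname{supp}\rho$. There is a two-layer network $g$ of width $m$ with $\|u-g\|_{L^2(\rho)}\le\varepsilon$, which either has cosine activation or has size at most $Cd^\beta m^C$. All its weights may depend on $F$ and $\rho$.*

**(b) Some random feature model succeeds.** *For every prior $\mu$ there is a random space $E$ of functions, of dimension at most $m$ and with law independent of $F$ and $\rho$, such that*
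$$\mathbb E\inf_{g\in E}\|u-g\|_{L^2(\rho)}^2\le\varepsilon^2$$
*whenever $\|F\|_\mu\le K$ and $\rho$ is a probability measure.*

**(c) The operator is analytic.** *For every $U:\mathbb R^d\to\mathbb R^r$ with $\|U\|_{\mathcal B}\le1$, the function $t\mapsto\mathcal S(F+tU)(0)$ is defined on $(-\delta,\delta)$ and extends holomorphically to $|t|<\delta$, with modulus at most $Cd^\beta$.*

**(d) The compound prior succeeds.** *For every prior $\mu$ with $\|F\|_\mu\le K$, the random network (1) with prior $\Pi$ has output weights for which*
$$\sup_{x\in\mathbb R^d}\mathbb E|u_m(x)-u(x)|^2\le\varepsilon^2,\qquad\mathbb E\sum_ia_i^2\le\varepsilon^2 .$$

*The statements are also equivalent when $\beta=0$ is required in all of them.*

**Remark 1.** Statement (b) covers frozen networks of any depth, with any activation and any sampling scheme. So if the compound prior suffers the curse of dimensionality for $\mathcal S$, every such model does, and so do the trained networks in (a). The restriction on $\rho$ only weakens (a). We include it because a sigmoidal network of given width cannot follow a plane wave over arbitrarily many periods.

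**Remark 2.** The theorem compares worst cases over $\mathcal D_d(K,Q)$. For a single $F$, training may do much better. The exponents $\gamma$ in the different statements are not claimed to be equal.

**Remark 3.** Let $\sigma$ be the cubic B-spline of [22], and put $c_\sigma=\int\sigma(t)e^{-it}dt\ne0$ and $\ell=2+\|\omega\|_1$. For $x\in[0,1]^d$, the integral representation used there reads
$$e^{i\omega\cdot x}=c_\sigma^{-1}\int_{-\ell}^{\ell}\sigma(\omega\cdot x+b)e^{-ib}\,db .$$
Drawing $b$ uniformly from $[-\ell,\ell]$ therefore multiplies the variance bound in Lemma 1(iii) by $O(\ell)$. Our approximant uses sums of $O(\log m)$ frequencies of $\mu$. Hence, if $\mu$ is supported in $\|\omega\|_1\le R$, the error bound in (d) holds on the cube for this activation, with an extra factor $O(1+R\log m)$ in the squared error.

**Proof Sketch:** To prove (c), we add $N$ slowly varying variables to the equation, so that the parameter $t$ is encoded as an average of $N$ cosines. This does not increase the Barron norm. On a suitable grid the solution becomes a matrix whose entries depend only on the correlation between the row and the column. A small network, trained or random, approximates it by a matrix of small trace norm. Averaging that matrix gives a polynomial in $t$ which is accurate on the real axis and not too large in the unit disc. The three-lines theorem then yields analyticity.

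To prove (d), we use the fact that the Barron norm is an $L^1$ norm. A bounded $j$-linear form on such a space has a bounded kernel. By translation invariance, the $j$-th Taylor term of $\mathcal S$ at $0$ is thus a bounded multiplier applied to $j$ frequencies of the data, and it lies in the RKHS of $\mu^{*j}$. The Taylor series diverges for large data, but a conformal change of variable resums it with geometric accuracy. The full proof is in Appendix A.

For the operator of [22], we can show that no loss occurs in the exponent. Consider
$$\mathcal Lu:=-\Delta u+(1+W)u=f\quad\text{in }\mathbb R^d.\tag{4}$$
Given $K>1$ and a prior $\mu$, call $(W,f)$ *admissible* if
$$W\ge0,\qquad\|W\|_\mu\le K,\qquad\|f\|_\mu\le1 .$$
Any potential with a positive lower bound reduces to the form $1+W$, $W\ge0$, by scaling. Put
$$\theta=\frac4\pi\arctan\frac1{\sqrt K}\in(0,1).$$
It is convenient to normalize the network (1) with prior $\Pi$ as
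$$u_a=\frac1{\sqrt m}\sum_{i=1}^ma_i\phi_i,\qquad\phi_i(x)=\frac{\cos(\omega_i\cdot x+b_i)}{1+|\omega_i|^2}.\tag{5}$$
Then $|\phi_i|\le1$ and $|\mathcal L\phi_i|\le1+K$, however heavy the tails of the prior are.

**Theorem 2.** *Let $K>1$ and $m\ge2$.*

*(i) For every $d$, every $\mu$ and all admissible $(W,f)$, there are output weights $\bar a$ such that*
$$\sup_{x}\mathbb E\big[|u_{\bar a}(x)-u(x)|^2+|\mathcal Lu_{\bar a}(x)-f(x)|^2\big]\le C_K\,m^{-\theta}\log^7m .$$

*(ii) There are $d\le C_Km^2$ and a prior $\mu$ on $\mathbb R^d$ with the following two properties.*

- *For some admissible $(W,f)$ and some probability measure $\rho$ on $[0,1]^d$, every cosine network $g$ of width $m$ satisfies $\|u-g\|_{L^2(\rho)}^2\ge c_Km^{-\theta}$.*
- *For every random space $E$ of dimension at most $m$, there are admissible $(W,f)$ and a probability measure $\rho$ on $[0,1]^d$ with $\mathbb E\inf_{g\in E}\|u-g\|^2_{L^2(\rho)}\ge c_Km^{-\theta}$.*

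**Remark 4.** We have $\theta\to1$ as $K\downarrow1$, $\theta=2/3$ at $K=3$, and $\theta\sim\frac4\pi K^{-1/2}$ for large $K$. The prior attains all these exponents without knowing $K$. The measure $\rho$ in (ii) is not Lebesgue measure, for which better rates may hold.

**Proof Sketch:** Along a fixed Brownian path, formula (3) involves $W$ only through its time average. This average is nonnegative and has RKHS norm at most $K$. The problem thus reduces to approximating a scalar exponential on an interval by a power series that is not too large in a disc. The exponent $\theta$ is the harmonic measure that governs this problem. The lower bound is a quantitative form of the matrix argument above. See Appendix B.

### 3.2 Optimization and Generalization Results

For a probability measure $\rho$ on $\mathbb R^d$, the PINN loss of (5) is
$$L(a)=\int(a\cdot z(x)-f(x))^2\,d\rho(x),\qquad z(x)=m^{-1/2}(\mathcal L\phi_i(x))_{i\le m}.$$
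Draw $x_1,\dots,x_n$ independently from $\rho$, and independently of the hidden weights. Starting from $a^{(1)}=0$, set
$$a^{(t+1)}=a^{(t)}-\frac{a^{(t)}\cdot z(x_t)-f(x_t)}{2(1+K)^2}\,z(x_t),\qquad\hat a=\frac1n\sum_{t=1}^na^{(t)}.\tag{6}$$
This takes $O(dmn)$ operations and $n$ evaluations of $W$ and $f$.

**Theorem 3.** *Let $K>1$, let $(W,f)$ be admissible, and let $k=\min(m,n)\ge2$. For every $d$ and every $\rho$,*
$$\mathbb EL(\hat a)\le C_K\,k^{-\theta}\log^7k .$$
*Suppose further that $\rho$ is the law of $x+\sqrt{2T}Z$, where $x\sim\rho_0$, $T\sim\mathrm{Exp}(1)$ and $Z\sim N(0,I_d)$ are independent and $\rho_0$ is any probability measure. Then the same bound holds for $\mathbb E\|u_{\hat a}-u\|_{L^2(\rho_0)}^2$.*

**Remark 5.** With $n=m$, the trained error matches the lower bound of Theorem 2 up to logarithms. No regularization parameter is needed. The normalization (5) removes the unboundedness of the loss that limits the analysis of heavy-tailed priors in [22].

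**Remark 6.** Theorem 2(i) also controls the values of $u_{\bar a}$. The proof of the loss bound therefore applies to the interior-plus-boundary loss of [22], with normalized measures, provided that the Dirichlet data are the trace of the whole-space solution. At each step one picks an interior or a boundary point with probability $1/2$. An example is the cube with zero boundary values, when $W$ is even and $f$ is odd across every face.

## 4 Examples

The examples are analytical; we report no numerical experiments.

### 4.1 Priors

If the data are given as cosine networks, one can take for $\mu$ the symmetrized distribution of their hidden weights, weighted by the moduli of their output weights. Compounding is essential here, since features drawn from $\mu$ itself span a fixed finite-dimensional space.

If the data lie in the RKHS of a Gaussian kernel, then $\mu=N(0,\Sigma)$, and a sample from $\Pi$ is $\sqrt J\,\Sigma^{1/2}Z$. The rule thus produces a heavy-tailed prior, as in the second construction of [22].

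### 4.2 A Nonlinear Equation

Let $h\in C^1(\mathbb R)$ be nondecreasing with $h(0)=0$. Consider
$$-\Delta u+(1+W)u+h(u)=f,\qquad F=(W,f),\quad O=(-1,\infty)\times\mathbb R.\tag{7}$$

**Proposition 1.** *The solution operator of (7) satisfies Condition 1. If $h$ is real analytic, the statements of Theorem 1 hold with $\beta=0$. Otherwise they all fail.*

For instance, the compound prior approximates the solution of $-\Delta u+(1+W)u+u^3=f$ at a dimension-free algebraic rate, for Barron data of any size with $W\ge0$.

## 5 Conclusion and Discussion

For the whole-space equations considered here, choosing a prior for the solution reduces to choosing a prior for the data. One fixed rule converts the latter into the former. It gives a polynomial rate whenever two-layer training or any random feature model does. For the static Schrödinger equation it attains the optimal worst-case exponent, and a convex training procedure reaches that exponent.

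Three limitations remain. General boundary conditions break translation invariance and are not covered. For nonlinear equations we prove approximation bounds only, since the PINN loss is then non-convex even in the output weights. Finally, our equivalence and lower bounds allow arbitrary test distributions, and we do not determine the optimal exponent for Lebesgue measure on a fixed domain.

# Appendix

## A Proof of Theorem 1

Statement (d) implies (b) directly. It implies (a) on taking $\mu=|\hat F|/\|F\|_{\mathcal B}$, or any $\mu$ if $F=0$. We prove that each of (a) and (b) implies (c), and that (c) implies (d).

### A.1 From matrices to polynomials

Let $Y=\{\pm1\}^N$. For a real matrix $A$ on $Y\times Y$ and $s\in\mathbb C$, put
$$\Gamma_s(y,y')=4^{-N}\prod_{i=1}^N(1+sy_iy_i'),\qquad P_A(s)=\sum_{y,y'}A(y,y')\Gamma_s(y,y').$$
For $s\in[-1,1]$, $\Gamma_s$ is a probability measure under which $y\cdot y'/N$ has mean $s$ and variance at most $1/N$. Let $\|A\|_*$ be the trace norm of $A$ as an integral operator on $L^2(Y)$, where $Y$ carries the uniform probability measure.

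**Lemma 2.** *(i) $|P_A(s)|\le\|A\|_*$ for $|s|\le1$.*

*(ii) $\|A\|_*\le\sqrt{\operatorname{rank}A}\,\|A\|_{L^2(\Gamma_0)}$.*

*(iii) If $A(y,y')=\sigma(\xi(y)+\xi'(y'))$ and all the arguments lie in an interval $I$, then $\|A\|_*\le(N+1)(\sup_I|\sigma|+\operatorname{Var}_I\sigma)$.*

*Proof.* The Walsh functions $\chi_T(y)=\prod_{i\in T}y_i$ form an orthonormal basis, and $P_A(s)=\sum_Ts^{|T|}\langle\chi_T,A\chi_T\rangle$. The absolute sum of the diagonal entries is at most the trace norm, which gives (i). Part (ii) is the Cauchy–Schwarz inequality for the singular values.

For (iii) we use the standard dyadic decomposition of a triangular matrix. On its finitely many arguments, $\sigma$ is a constant plus a combination of steps of total height at most $\operatorname{Var}_I\sigma$. So it suffices to bound the norm of $\mathbf 1[\xi(y)>c-\xi'(y')]$ by $N+1$. Replace the at most $2^{N+1}$ numbers being compared by their ranks, written with $N+1$ binary digits. Split the matrix according to the first digit at which the two ranks differ. Each of the $N+1$ pieces is the indicator of a union of rectangles $R_l\times R_l'$, where the $R_l$ are disjoint and the $R'_l$ are disjoint. Its trace norm is at most $2^{-N}\sum_l\sqrt{|R_l||R_l'|}\le1$. ∎

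### A.2 Each of (a) and (b) implies (c)

Fix $F\in\mathcal D_d(K,Q)$ and $U$ with $\|U\|_{\mathcal B}\le1$. Choose $\delta_0\in(0,1]$ with $Q'=Q+\bar B(0,\delta_0)\subset O$. We apply Condition 1 and the hypothesis to the pair $(K+1,Q')$. No constant below depends on $d$, $F$ or $U$. Put
$$\varphi(s)=\mathcal S(F+\delta_0sU)(0),\qquad s\in[-1,1].$$
By (S1), $\mathcal S0$ is a constant independent of $d$. By (S2), $\varphi$ is $C_0$-Lipschitz and is bounded by $M_0=|\mathcal S0|+C_0(K+1)$.

**Step 1: a lifted equation.** Let $k\ge0$, $N=4^k$ and $\Phi(y,y')=\varphi(y\cdot y'/N)$. For $\eta>0$ define
$$F^\eta(x,z)=F(x)+\frac{\delta_0}NU(x)\sum_{i=1}^N\cos(\eta z_i),\qquad x_y=\Big(0,\frac{\pi}{2\eta}(\mathbf 1-y)\Big)\in\mathbb R^{d+N}.$$
Then $F^\eta\in\mathcal D_{d+N}(K+1,Q')$. Translating $F^\eta$ by $x_y+x_{y'}$ multiplies the $i$-th cosine by $y_iy_i'$. As $\eta\to0$, this translate converges locally uniformly to $F(x)+\delta_0(y\cdot y'/N)U(x)$. By (S1) and (S3) we can fix $\eta$ so that
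$$|\mathcal SF^\eta(x_y+x_{y'})-\Phi(y,y')|\le2^{-k}\quad\text{for all }y,y'.\tag{8}$$

**Step 2: matrices of small trace norm.** Let $m$ be the least positive integer with $C(d+N)^\beta m^{-\gamma}\le2^{-k}$. Given a probability measure $\Gamma$ on $Y\times Y$, put $\Gamma'=(\Gamma+\Gamma_0)/2$.

Under (a), let $\rho$ be the law of $x_y+x_{y'}$ under $\Gamma'$. It satisfies the restriction in (a). Indeed, its points have first component $0$ and $\eta z_i\in\{0,\pi,2\pi\}$, while the $z$-frequencies of $F^\eta$ are $0$ and $\pm\eta e_i$. Let $g$ be the resulting network, and set $A(y,y')=g(x_y+x_{y'})$. For a cosine network, the addition formula shows that $\operatorname{rank}A\le2m$. Otherwise Lemma 2(iii) gives $\|A\|_*\le(N+1)C(d+N)^\beta m^C$.

Under (b), let $\mu$ be a prior with $\|F^\eta\|_\mu\le K+1$. Apply (b) to each translate $F^\eta(\cdot+x_{y'})$, taking for $\rho$ the conditional law of $x_y$ given $y'$. Average over $y'$, and fix a realization of $E$ whose error is at most the mean. We obtain functions $g_{y'}\in E$, and the matrix $A(y,y')=g_{y'}(x_y)$ has rank at most $m$.

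In all cases, (8) gives $\|A-\Phi\|_{L^2(\Gamma')}\le2\cdot2^{-k}$. Hence $\|A-\Phi\|\le3\cdot2^{-k}$ in both $L^2(\Gamma)$ and $L^2(\Gamma_0)$. In the low-rank cases, Lemma 2(ii) yields $\|A\|_*\le\sqrt{2m}(M_0+3)$. By the choice of $m$ and $N$, we always have
$$\|A\|_*\le B_k:=C_1d^{\beta_1}2^{c_1k}$$
for some constants $C_1,c_1,\beta_1\ge0$, with $\beta_1=0$ if $\beta=0$.

The set $\{\|A\|_*\le B_k\}$ is compact and convex. The function $\|A-\Phi\|^2_{L^2(\Gamma)}$ is convex in $A$ and linear in $\Gamma$. By the minimax theorem, a single matrix $A_k$ in this set satisfies $\max|A_k-\Phi|\le3\cdot2^{-k}$.

**Step 3: analyticity.** Put $P_k=P_{A_k}$. The variance bound gives $|P_\Phi-\varphi|\le C_0N^{-1/2}$ on $[-1,1]$. Together with Lemma 2(i), this shows that
$$|P_k-\varphi|\le(C_0+3)2^{-k}\ \text{ on }[-1,1],\qquad|P_k|\le B_k\ \text{ on }|s|\le1 .$$
The map $s=\tanh\zeta$ takes the strip $|\operatorname{Im}\zeta|<\pi/4$ onto the unit disc, and the real axis onto $(-1,1)$. Apply the three-lines theorem in each half of the strip. With $w(s)=\frac4\pi|\operatorname{Im}\operatorname{artanh}s|$, we get
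$$|P_{k+1}(s)-P_k(s)|\le C_2d^{\beta_1}\,2^{-k(1-w(s))+c_1kw(s)}.$$
Choose $\delta_1\in(0,1)$ so that $w(s)\le1/(2+2c_1)$ for $|s|<\delta_1$. On this disc the right side is at most $C_2d^{\beta_1}2^{-k/2}$. So $P_k$ converges there to a holomorphic extension of $\varphi$, bounded by a constant times $d^{\beta_1}$. This proves (c) with $\delta=\delta_0\delta_1$.

### A.3 Statement (c) implies (d)

Enlarging $Q$, we may assume that it contains $\bar B(0,r_0)$ for some $0<r_0\le K$. Let $\delta$ and $M=Cd^\beta$ be given by (c). By (S1), statement (c) holds at every point $x$. For $F$ of finite Barron norm, define
$$u_j[F](x)=\frac1{j!}\,\partial_t^j\mathcal S(tF)(x)\big|_{t=0}.$$

**Step 1: the Taylor terms.** We claim that
$$\|u_j[F]\|_{\mu^{*j}}\le M\big(2e\|F\|_\mu/\delta\big)^j.\tag{9}$$
For $j=0$ this says $|\mathcal S0|\le M$. Let $j\ge1$.

Suppose first that $\mu$ has finite support $\Xi$. Let $\mathcal T$ be the space of $\mathbb R^r$-valued trigonometric polynomials with frequencies in $\Xi$, with the Barron norm. Put $\Psi(F')=\mathcal SF'(0)$ for $F'\in\mathcal T$ with $\|F'\|_{\mathcal B}<r_0$. This function is continuous by (S2). By (c) and Cauchy's estimate, its derivatives along lines satisfy
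$$|\partial_U^j\Psi|\le Mj!\,\delta^{-j}\|U\|_{\mathcal B}^j .$$
The same bounds hold for mollifications of $\Psi$. For these, the polarization formula gives
$$|D^j\Psi[U_1,\dots,U_j]|\le Mj^j\delta^{-j}\prod_i\|U_i\|_{\mathcal B}.$$
By the Arzelà–Ascoli theorem, $\Psi$ itself is smooth and obeys this bound. Thus the multilinear form $T_j=D^j\Psi(0)/j!$ has norm at most $M(e/\delta)^j$. Extend it to be complex multilinear.

Write $F=\sum_{\xi\in\Xi}F_\xi$ with $F_\xi(x)=w_\xi e^{i\xi\cdot x}$. By (S1),
$$u_j[F](x)=\sum_{\xi_1,\dots,\xi_j}T_j[F_{\xi_1},\dots,F_{\xi_j}]\,e^{i(\xi_1+\dots+\xi_j)\cdot x}.$$
The real and imaginary parts of $F_\xi$ belong to $\mathcal T$ and have norm at most $|w_\xi|$. So each coefficient is at most $M(2e/\delta)^j\prod_i|w_{\xi_i}|$ in modulus. Now apply Lemma 1(i), with independent $\xi_i\sim\mu$ and with $G$ equal to the coefficient divided by $\prod_i\mu(\{\xi_i\})$. This gives (9).

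For general $\mu$, choose odd measurable maps $q_n:\mathbb R^d\to\mathbb R^d$ with finite range such that $q_n(\omega)\to\omega$ for every $\omega$. Let $\mu_n$ and $\hat F_n$ be the images of $\mu$ and $\hat F$ under $q_n$. Then $F_n$ is real, and $\|F_n\|_{\mu_n}\le\|F\|_\mu$ by Lemma 1(i). Moreover $F_n\to F$ locally uniformly, and $\mu_n^{*j}\to\mu^{*j}$ weakly.

The functions $t\mapsto\mathcal S(tF_n)(x)$ are holomorphic and bounded by $M$ on a common disc. By (S1) and (S3), they converge to $\mathcal S(tF)(x)$ for small real $t$. Vitali's theorem gives $u_j[F_n](x)\to u_j[F](x)$, and Lemma 1(ii) proves (9).

**Step 2: resummation.** Let $F\in\mathcal D_d(K,Q)$ with $\|F\|_\mu\le K$. For $t_0\in[0,1]$ we have $t_0F\in\mathcal D_d(K,Q)$. Apply (c) at $t_0F$ in the direction $F/K$. The resulting local extensions of $t\mapsto\mathcal S(tF)(x)$ agree on overlaps. They define a holomorphic function $\varphi_x$, bounded by $M$, on
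$$\mathcal G=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\delta/K\}.$$

Let $\psi$ map the unit disc conformally onto $\mathcal G$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ has real Taylor coefficients and $q=\psi^{-1}(1)\in(0,1)$. The number $q$ depends only on $\delta/K$. Expand
$$\varphi_x(\psi(\zeta))=\sum_{l\ge0}v_l(x)\zeta^l,\qquad v_l=\sum_{j\le l}c_{lj}u_j[F],$$
where $c_{lj}$ is the $l$-th Taylor coefficient of $\psi^j$. Cauchy's estimate gives $|v_l|\le M$ and $|c_{lj}|\le(1+\delta/K)^j$.

Put $g_n=\sum_{l\le n}q^lv_l$ and $\Lambda=4e(1+K/\delta)$. Using (9), Lemma 1(i) and $p_j^{-1}\le\frac32\cdot4^j$, we find
$$\|u-g_n\|_\infty\le\frac{Mq^{n+1}}{1-q},\qquad\|g_n\|_\Pi\le\frac M{1-q}\sqrt{\tfrac32}\sum_{j\le n}\Lambda^j\le\frac{2M\Lambda^n}{1-q}.$$

**Step 3: sampling.** Apply Lemma 1(iii) to $g_n$. Both quantities in (d) are then at most
$$\frac{M^2}{(1-q)^2}\Big(q^{2n+2}+\frac{8\Lambda^{2n}}m\Big).$$
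Take
$$n=\Big\lfloor\frac{\log m}{2\log(\Lambda/q)}\Big\rfloor,\qquad\gamma=\frac{\log(1/q)}{2\log(\Lambda/q)}.$$
Then $\Lambda^{2n}/m\le q^{2n}$ and $q^{n+1}\le m^{-\gamma}$. The bound becomes $9M^2q^{-2}(1-q)^{-2}m^{-2\gamma}$, which proves (d) with the same $\beta$. ∎

## B Proof of Theorem 2

In this appendix, $C$ is an absolute constant and $\alpha=\arctan K^{-1/2}=\pi\theta/4$.

### B.1 The upper bound

The following is a classical estimate for band-limited approximation in a strip.

**Lemma 3.** *Let $0<\alpha'<\pi/4$ and $\tau\ge2$. Let $\chi$ be holomorphic near the strip $|\operatorname{Im}\zeta|\le\alpha'$, bounded by $1$ on it, even, and real on $\mathbb R$. There is an even entire function $\chi_\tau$, real on $\mathbb R$, such that*
$$|\chi-\chi_\tau|\le\frac{C}{\alpha'}e^{-\alpha'\tau}\ \text{ on }\mathbb R,\qquad|\chi_\tau|\le C\tau e^{(\pi/4-\alpha')\tau}\ \text{ on }|\operatorname{Im}\zeta|\le\frac\pi4 .$$

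*Proof.* Put $k(z)=e^{-z^2}\sin(\tau z)/(\pi z)$ and $\chi_\tau(\zeta)=\int_{\mathbb R}k(\zeta-z)\chi(z)\,dz$. We have $|k(a+ib)|\le\tau e^{\tau|b|+b^2-a^2}$. Moving the contour to $\operatorname{Im}z=\frac{4\alpha'}\pi\operatorname{Im}\zeta$ gives the second bound.

For real $\zeta$, write $\chi_\tau(\zeta)=\int k(z)\chi(\zeta-z)\,dz$. Move the contour to $\operatorname{Im}z=-\alpha'$, and split the sine into two exponentials. Then move the integral containing $e^{i\tau z}$ to $\operatorname{Im}z=\alpha'$. The pole at $0$ contributes $\chi(\zeta)$. Each remaining integral is at most $Ce^{-\alpha'\tau}/\alpha'$. ∎

**Step 1: the scalar problem.** Let $\tau\ge2$, $\vartheta=1-1/\tau$ and $\alpha'=\vartheta\alpha$. For $t>0$ put
$$\chi^t(\zeta)=\exp\big(-t(1+K\vartheta^{-1}\tanh^2\zeta)\big).$$
If $|b|\le\alpha'$, the convexity of $\tan$ gives
$$|\operatorname{Im}\tanh(a+ib)|=\frac{|\sin2b|}{\cosh2a+\cos2b}\le\tan\alpha'\le\vartheta K^{-1/2}.$$
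Hence $\operatorname{Re}\tanh^2\zeta\ge-\vartheta^2/K$ on the strip, and $|\chi^t|\le e^{-t/\tau}$ there.

Apply Lemma 3 to $e^{t/\tau}\chi^t$ and rescale. Since $\chi^t_\tau$ is even, the function
$$H_t(w)=\chi^t_\tau(\operatorname{artanh}\sqrt w)=\sum_{j\ge0}c_j(t)w^j$$
is holomorphic in $|w|<1$, and its coefficients are real. Note that $\alpha'\tau=\alpha\tau-\alpha$. By Lemma 3 and Parseval's identity, for $0\le R\le1$,
$$|H_t(\vartheta R)-e^{-t(1+KR)}|\le C_Ke^{-t/\tau}e^{-\alpha\tau},\qquad\Big(\sum_jc_j(t)^2\Big)^{1/2}\le C\tau e^{-t/\tau}e^{(\pi/4-\alpha)\tau}.\tag{10}$$

**Step 2: averaging over paths.** Put $R_t(x)=\frac1{Kt}\int_0^tW(x+X_s)\,ds$. For each path, $0\le R_t\le1$ and $\|R_t\|_\mu\le1$. Formula (3) reads
$$u(x)=\int_0^\infty\mathbb E\big[e^{-t(1+KR_t(x))}f(x+X_t)\big]dt .$$
Replace the exponential by $H_t(\vartheta R_t(x))$, and call the result $\tilde u$. Then
$$\tilde u=\sum_j\tilde u_j,\qquad\tilde u_j=\vartheta^j\int_0^\infty c_j(t)\,\mathbb E\big[R_t^j\,f(\cdot+X_t)\big]dt,$$
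and the series converges absolutely. By (10),
$$\|u-\tilde u\|_\infty\le C_K\tau e^{-\alpha\tau}.$$
By Lemma 1, $\|W\tilde u_j\|_{\mu^{*(j+2)}}\le K\vartheta^j\int|c_j(t)|dt$. Minkowski's inequality and (10) give
$$\sum_j\Big(\int_0^\infty|c_j(t)|dt\Big)^2\le C\tau^4e^{(\pi/2-2\alpha)\tau}.$$
Also $\sup_j\vartheta^{2j}/p_{j+2}\le C\tau^3$. By Lemma 1(i), the function $v=f-W\tilde u$ therefore satisfies
$$\|v\|_\Pi^2\le C_K\tau^7e^{(\pi/2-2\alpha)\tau}.$$

**Step 3: sampling.** Let $\bar u=(1-\Delta)^{-1}v$. Then
$$\bar u-u=(1-\Delta)^{-1}\big(W(u-\tilde u)\big),\qquad\mathcal L\bar u-f=W(\bar u-\tilde u).$$
Both are bounded by $C_K\tau e^{-\alpha\tau}$.

Take $A_i$ from Lemma 1(iii) for the function $v$, and put $\bar a_i=A_i/\sqrt m$. Then $u_{\bar a}(x)$ has mean $\bar u(x)$, and $\mathcal Lu_{\bar a}(x)$ has mean $\mathcal L\bar u(x)$. Their variances are at most $2(1+K)^2\|v\|_\Pi^2/m$, and $\mathbb E|\bar a|^2=2\|v\|_\Pi^2$. Thus, for every $x$ and every $\tau\ge2$,
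$$\begin{aligned}\mathbb E\big[|u_{\bar a}-u|^2+|\mathcal Lu_{\bar a}-f|^2\big](x)&\le C_K\tau^7e^{-2\alpha\tau}\Big(1+\frac{e^{\pi\tau/2}}m\Big),\\ \mathbb E|\bar a|^2&\le C_K\tau^7e^{(\pi/2-2\alpha)\tau}.\end{aligned}\tag{11}$$
The choice $\tau=2+\frac2\pi\log m$ proves (i).

### B.2 The lower bound

**Step 1: the equation.** Let $d=N^2$, and split the coordinates into $N$ blocks of length $N$. Let $\bar x_i$ be the mean of the $i$-th block of $x$. Put
$$S(x)=\frac1N\sum_{i=1}^N\cos(2\pi\bar x_i),\qquad W=KS^2,\qquad f=S^2,\qquad\varphi(s)=\frac{s^2}{1+Ks^2}.$$
The Fourier transform of $S^2$ is a symmetric probability measure, which we take as $\mu$. All translates of $(W,f)$ are admissible.

We have $|\Delta S|\le4\pi^2/N$, $|\nabla S|^2\le4\pi^2/N$ and $\mathcal L(u-\varphi(S))=\Delta\varphi(S)$. By (3),
$$\|u-\varphi(S)\|_\infty\le C_K/N.\tag{12}$$
For $y\in Y$, let $x_y$ be equal to $(1-y_i)/4$ on the $i$-th block. Then $x_y+x_{y'}\in[0,1]^d$ and $S(x_y+x_{y'})=y\cdot y'/N$. Put $\Phi(y,y')=\varphi(y\cdot y'/N)$.

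**Step 2: a rank bound.** Let $s_0=iK^{-1/2}=\tanh(i\alpha)$. Seen from $s_0$ in the upper half-disc, the arc has harmonic measure $\theta$. Let $\nu$ be the harmonic measure on the diameter, normalized to have mass one. Put
$$\Gamma=\tfrac12\Gamma_0+\tfrac12\int\Gamma_s\,d\nu(s).$$
Let $\kappa=cm^{-\theta/2}$ and $N\ge\kappa^{-2}$. Suppose that some matrix $A$ of rank at most $2m$ satisfies $\|A-\Phi\|_{L^2(\Gamma)}\le\kappa$.

The function $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$. The variance bound for $\Gamma_s$ therefore gives
$$\|A\|_{L^2(\Gamma_0)}\le\sqrt2\kappa+N^{-1/2}\le3\kappa,\qquad\int|P_A-\varphi|\,d\nu\le3\kappa .$$
By Lemma 2, $|P_A|\le3\sqrt{2m}\,\kappa$ on the unit disc.

The polynomial $G(s)=(1+Ks^2)P_A(s)-s^2$ equals $(1+Ks^2)(P_A-\varphi)$ on $[-1,1]$, and $G(s_0)=1/K$. The subharmonicity of $\log|G|$ and Jensen's inequality yield
$$\frac1K\le\big(3(1+K)\kappa\big)^{1-\theta}\big(1+3(1+K)\sqrt{2m}\,\kappa\big)^\theta\le\big(3(1+K)c\big)^{1-\theta}+6(1+K)c .$$
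Since $\theta<1$, this is false for a sufficiently small $c=c_K$. Fix this $c$, and choose $N\le C_Km$ so that $N\ge\kappa^{-2}$ and the right side of (12) is at most $\kappa/2$. Then every matrix $A$ of rank at most $2m$ satisfies
$$\big\|A(y,y')-u(x_y+x_{y'})\big\|_{L^2(\Gamma)}\ge\kappa/2.\tag{13}$$

**Step 3: networks.** For a cosine network $g$ of width $m$, apply (13) to $A=g(x_y+x_{y'})$. This proves the first claim, with $\rho$ the law of $x_y+x_{y'}$ under $\Gamma$.

For a random space $E$, let $\rho_{y'}$ be the conditional law of $x_y$ given $y'$. Let $g_{y'}\in E$ be a best approximation of $u(\cdot+x_{y'})$ in $L^2(\rho_{y'})$. Apply (13) to $A=g_{y'}(x_y)$, square, and take the expectation over $E$. For some $y'$ the expected squared error is at least $\kappa^2/4$. The translate of $(W,f)$ by $x_{y'}$, with the measure $\rho_{y'}$, proves the second claim. ∎

## C Proof of Theorem 3

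Condition on the hidden weights, and let $\bar a$ be as in (11). Write $\eta=1/(2(1+K)^2)$, so that $\eta|z(x)|^2\le1/2$. Put
$$r_t=a^{(t)}\cdot z(x_t)-f(x_t),\qquad\bar r_t=\bar a\cdot z(x_t)-f(x_t).$$
By (6) and the inequality $2r_t\bar r_t\le r_t^2+\bar r_t^2$,
$$\begin{aligned}|a^{(t+1)}-\bar a|^2&=|a^{(t)}-\bar a|^2-2\eta r_t(r_t-\bar r_t)+\eta^2r_t^2|z(x_t)|^2\\&\le|a^{(t)}-\bar a|^2-\tfrac\eta2r_t^2+\eta\bar r_t^2 .\end{aligned}$$
The point $x_t$ is independent of $a^{(t)}$ and $\bar a$. Summing over $t$ and using the convexity of $L$, we obtain
$$\mathbb EL(\hat a)\le2\,\mathbb EL(\bar a)+\frac{4(1+K)^2}n\,\mathbb E|\bar a|^2\le C_K\tau^7e^{-2\alpha\tau}\Big(1+\frac{e^{\pi\tau/2}}k\Big).$$
Take $\tau=2+\frac2\pi\log k$ to get the first claim. The parameter $\tau$ enters only the analysis.

For the second claim, (3) gives
$$|u_a-u|(x)\le\mathbb E\big|(\mathcal Lu_a-f)(x+\sqrt{2T}Z)\big|.$$
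By Jensen's inequality, $\|u_a-u\|^2_{L^2(\rho_0)}\le L(a)$ for every $a$. ∎

## D Proof of Proposition 1

On $\mathcal D_d(K,Q)$ we have $|W|,|f|\le K$ and $1+W\ge\lambda$, where $\lambda>0$ depends only on $Q$.

**Well-posedness.** Let $R\ge K/\lambda$ and $\Lambda=1+K+\max_{[-R,R]}h'$. On $[-R,R]$, the map $s\mapsto(\Lambda-1-W)s-h(s)$ vanishes at $0$ and has slope in $[0,\Lambda-\lambda]$. Hence
$$u\mapsto(\Lambda-\Delta)^{-1}\big(f+(\Lambda-1-W)u-h(u)\big)$$
is a contraction of the ball $\|u\|_\infty\le R$. Since $R\ge K/\lambda$ is arbitrary, there is a unique bounded solution, and it satisfies $\|u\|_\infty\le K/\lambda$. Uniqueness gives (S1). From now on let $R=K/\lambda$.

The difference of two solutions solves
$$\big(-\Delta+1+W+c\big)(u-u')=f-f'-(W-W')u',\qquad c=\int_0^1h'\big(u'+s(u-u')\big)ds\ge0 .$$
By (3), $|u-u'|\le(\lambda-\Delta)^{-1}(|f-f'|+R|W-W'|)$. This gives (S2), and also (S3) by dominated convergence.

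**Analytic $h$.** Extend $h$ holomorphically to a neighborhood of $[-R,R]$. Choose $r_1>0$ such that
$$|h'(s+v)-h'(s)|\le\lambda/4\quad\text{for }s\in[-R,R]\text{ and complex }|v|\le r_1 .$$
By (3), the operator $H=-\Delta+1+W+h'(u)$ has an inverse of norm at most $1/\lambda$ on bounded continuous complex functions. For $U=(U_1,U_2)$ with $\|U\|_{\mathcal B}\le1$, the function $u+v$ solves (7) with data $F+tU$ if
$$v=H^{-1}\Big[t\big(U_2-U_1(u+v)\big)-\big(h(u+v)-h(u)-h'(u)v\big)\Big].$$
Choose $\delta\le\lambda/4$ with $\delta(1+R+r_1)\le\lambda r_1/2$. For complex $|t|<\delta$, the right side maps the ball $\|v\|_\infty\le r_1$ into itself and contracts by the factor $1/2$. The iterates starting from $0$ are holomorphic in $t$, and are real for real $t$. Their limit proves (c) with the bound $R+r_1$, so $\beta=0$.

**Non-analytic $h$.** For $W=0$ and constant $f=t$, the solution is $(\mathrm{id}+h)^{-1}(t)$, which has a positive derivative in $t$. If (c) held, this function would be real analytic. Its inverse, and hence $h$, would then be real analytic as well. So (c) fails, and by Theorem 1 all four statements fail. ∎
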